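# A short proof of the Maiorov–Ratsaby bounds on approximation by sets of bounded Vapnik–Chervonenkis dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiorov and Ratsaby (1998) determined, up to absolute constants, how well the unit ball of $l_p^m$ can be approximated in $l_q^m$ by a set of VC-dimension at most $n$. We give a self-contained proof of their theorem in which the lower bound comes from one short induction, used twice, and the inequality $(9/8)^5<2$. The point is that the sign errors of a good approximation themselves form a set of small VC-dimension. No packing numbers, tail estimates or binomial sums are needed. The condition $m\geqslant 72n$ is relaxed to $m\geqslant 10n$, and the constants improve. Their theorem on large subsets of the boolean cube follows from the same lemma.

## 1. Introduction

Throughout, $1\leqslant p,q\leqslant\infty$ and $1/\infty=0$. The norm of $l_q^m$ is written $\|\cdot\|_q$, and $B_p^m=\{x\in\mathbb R^m:\|x\|_p\leqslant1\}$. For non-empty $F,H\subset\mathbb R^m$ put

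$$dist(F,H,l_q^m)=\sup_{x\in F}\inf_{y\in H}\|x-y\|_q .$$

Let $E^m=\{-1,+1\}^m$. The *sign pattern* $\mathrm{sgn}(y)\in E^m$ of a vector $y$ has entry $+1$ where $y_i>0$ and $-1$ elsewhere. The coordinatewise product of $v,w\in E^m$ is denoted by $vw$.

**Definition 1** (*VC-dimension*). A non-empty set $H\subset\mathbb R^m$ *shatters* $I\subset\{1,\dots,m\}$ if the sign patterns of its elements, restricted to $I$, take all $2^{|I|}$ possible values. The largest size of a shattered set is denoted by $VC(H)$.

**Definition 2** (*Pseudo-dimension*). The pseudo-dimension of $H$ is the maximum of $VC(H+z)$ over $z\in\mathbb R^m$.

These notions come from statistics, cf. Vapnik and Chervonenkis [12] and Pollard [6]. Maiorov and Ratsaby [5] used them in place of linear dimension to define non-linear widths, and estimated these widths for $B_p^m$. The purpose of this paper is to prove their estimates directly from the definitions.

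## 2. The $\rho_n$ width

The difficulty in estimating these widths lies in the lower bound. The proof in [5] uses a binomial tail estimate to construct an exponentially large separated subset of the cube. It transfers this subset to the sign patterns of the approximating set and then applies the packing theorem of Haussler [4].

A lighter method is to count sign patterns, an idea that goes back to Warren [13]. The closest earlier argument, and the simplest known to us, is that of Siegel [9, Section 5]. It is written for Sobolev classes but adapts to $B_p^m$. A similar count is used by Bindua, Hatami, Karimi and Robere [1, Section 5.1] for approximate sign rank. The method shows that Hamming balls around the available patterns cannot cover the cube, and it has three ingredients:

1. the Sauer–Shelah lemma [7, 8], which bounds the number of patterns by a binomial sum;
2. the volume of a Hamming ball, which is a second binomial sum;
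3. an analytic estimate of such sums, by $(em/d)^d$ or by the entropy function.

We keep the covering idea and replace all three ingredients by Lemma 1 below. Two observations make this possible. First, the familiar induction for the Sauer–Shelah lemma works, with no extra steps, for an exponential bound that needs no further estimation. Second, a Hamming ball of radius $r$ has VC-dimension at most $r$, so the same bound counts both the patterns and the errors.

The simplification lies in this arrangement, and the individual devices are classical. The expression in Lemma 1 is the usual intermediate step in estimating binomial sums (cf. [2]). Multiplying two counts of patterns is the standard way to treat boolean combinations of VC classes (cf. [3, 11]). For the upper bound we use sparse vectors, as [5] does following Tikhomirov [10], together with the truncation estimate commonly attributed to Stechkin.

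The two widths of [5] are the following.

**Definition 3** ($\rho_n^{\mathrm{VC}}$*-width*). For $F\subset\mathbb R^m$, let $\rho_n^{\mathrm{VC}}(F,l_q^m)$ be the infimum of $dist(F,H,l_q^m)$ over all non-empty $H\subset\mathbb R^m$ with $VC(H)\leqslant n$.

**Definition 4** ($\rho_n^{P}$*-width*). Let $\rho_n^P(F,l_q^m)$ be the same infimum, taken over sets of pseudo-dimension at most $n$.

## 3. Statement of results

**Theorem 1.** *Let $n\geqslant1$ and $m\geqslant10n$ be integers. Then*

$$\tfrac1{10}(m-n)^{1/q-1/p}\leqslant\rho_n^{\mathrm{VC}}(B_p^m,l_q^m)\leqslant(m-n)^{1/q-1/p}\quad\text{if }1\leqslant q\leqslant p\leqslant\infty,$$

*and*

$$\tfrac1{10}\,n^{1/q-1/p}\leqslant\rho_n^{\mathrm{VC}}(B_p^m,l_q^m)\leqslant n^{1/q-1/p}\quad\text{if }1\leqslant p<q\leqslant\infty .$$

This contains Theorem 1 of [5]. That theorem assumes $m\geqslant cn$ with $c=\lceil16\log_2(8e)\rceil=72$. It has the same upper bounds, and its lower constants, $1/16$ and $c^{1/q-1/p}/16$ respectively, are smaller than $1/10$.

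The second theorem concerns large subsets of the cube.

**Theorem 2.** *Let $n\geqslant1$ and $m\geqslant30n$ be integers, and let $\frac12<\gamma\leqslant1$. If $K\subset E^m$ and $|K|\geqslant2^{\gamma m}$, then for $1\leqslant q\leqslant\infty$,*

$$\frac{2\gamma-1}{6}\,(m-n)^{1/q}\leqslant\rho_n^{\mathrm{VC}}(K,l_q^m)\leqslant(m-n)^{1/q}.$$

We check in Section 4.2 that this contains Theorem 2 of [5].

**Corollary 1.** *Theorems 1 and 2 remain true with $\rho_n^P$ in place of $\rho_n^{\mathrm{VC}}$.*

Finally, the argument is asymptotically exact when $q\leqslant p$.

**Corollary 2.** *Let $1\leqslant q\leqslant p\leqslant\infty$. If $n\geqslant1$ and $m/n\to\infty$, then*

$$\rho_n^{\mathrm{VC}}(B_p^m,l_q^m)=\bigl(2^{-1/q}+o(1)\bigr)\,m^{1/q-1/p}.$$

## 4. Proofs of the results

### 4.1. Proof of Theorem 1

**Lemma 1.** *For $t\geqslant1$, every non-empty $S\subset E^m$ satisfies $|S|\leqslant t^{VC(S)}(1+1/t)^m$.*

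**Proof.** We use induction on $m$. For $m=0$ both sides equal $1$. Let $m\geqslant1$ and $d=VC(S)$. Let $U$ be the set of $u\in E^{m-1}$ for which at least one of $[u,-1]$, $[u,+1]$ lies in $S$, and let $W$ be the set of $u$ for which both do. Then $VC(U)\leqslant d$. If $W$ shatters $I$ then $S$ shatters $I\cup\{m\}$, so either $W$ is empty or $VC(W)\leqslant d-1$. Hence

$$|S|=|U|+|W|\leqslant(t^d+t^{d-1})(1+1/t)^{m-1}=t^d(1+1/t)^m.\qquad\square$$

Take $t=8$. Since $(9/8)^5<2$, we obtain for $m\geqslant1$

$$\log_2|S|<3\,VC(S)+m/5. \tag{1}$$

**Lemma 2.** *Let $H\subset\mathbb R^m$ be non-empty with $VC(H)\leqslant n$, and let $r>0$ be real. If $K\subset E^m$ and $\log_2|K|\geqslant3(n+r)+2m/5$, then $dist(K,H,l_q^m)\geqslant r^{1/q}$.*

**Proof.** Let $S=\{\mathrm{sgn}(y):y\in H\}$, so that $VC(S)\leqslant n$. Let $D$ be the set of vectors in $E^m$ with at most $r$ entries equal to $-1$. No element of $D$ is identically $-1$ on more than $r$ indices, so $VC(D)\leqslant r$. Applying (1) to both $S$ and $D$ gives

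$$|S|\,|D|<|K|. \tag{2}$$

Thus some $v\in K$ is not of the form $sw$ with $s\in S$ and $w\in D$. Let $y\in H$ and $s=\mathrm{sgn}(y)$. As $v=s(sv)$, we have $sv\notin D$, which means that $v_i\neq s_i$ for more than $r$ indices $i$. At each such index $|v_i-y_i|\geqslant1$. Therefore $\|v-y\|_q\geqslant r^{1/q}$. $\square$

**Proof of Theorem 1** (*Lower bound*). Let $VC(H)\leqslant n$, and let $k$ be an integer with $10n\leqslant k\leqslant m$. The set $H'=\{k^{1/p}[y_1,\dots,y_k]:y\in H\}$ also has VC-dimension at most $n$. For each $v\in E^k$ the vector $k^{-1/p}[v,0,\dots,0]$ lies in $B_p^m$, so

$$dist(B_p^m,H,l_q^m)\geqslant k^{-1/p}\,dist(E^k,H',l_q^k). \tag{3}$$

Lemma 2 applies in dimension $k$ with $K=E^k$ and $r=k/10$, because $3(n+r)+2k/5\leqslant k$. Consequently

$$\rho_n^{\mathrm{VC}}(B_p^m,l_q^m)\geqslant k^{-1/p}(k/10)^{1/q}.$$

If $q\leqslant p$, take $k=m$. The right-hand side is then $10^{-1/q}m^{1/q-1/p}\geqslant\frac1{10}(m-n)^{1/q-1/p}$. If $p<q$, take $k=10n$. The right-hand side is then $10^{-1/p}n^{1/q-1/p}\geqslant\frac1{10}n^{1/q-1/p}$. $\square$

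**Proof of Theorem 1** (*Upper bound*). Let $\Sigma_n$ be the set of vectors with at most $n$ non-zero entries. None of them is positive on $n+1$ indices, so $VC(\Sigma_n)\leqslant n$.

Given $x\in B_p^m$, form $y\in\Sigma_n$ by keeping $n$ entries of $x$ of largest modulus, and put $z=x-y$. Then $z$ has at most $m-n$ non-zero entries, $\|z\|_p\leqslant1$ and $\|z\|_\infty\leqslant n^{-1/p}$. If $q\leqslant p$, Hölder's inequality gives $\|z\|_q\leqslant(m-n)^{1/q-1/p}$. If $p<q$, then

$$\|z\|_q\leqslant\|z\|_p^{p/q}\,\|z\|_\infty^{1-p/q}\leqslant n^{1/q-1/p}.\qquad\square$$

### 4.2. Proof of Theorem 2

Put $r=(2\gamma-1)m/6$. Since $n\leqslant m/30$,

$$3(n+r)+\frac{2m}5\leqslant\frac m{10}+\Bigl(\gamma-\frac12\Bigr)m+\frac{2m}5=\gamma m .$$

Lemma 2 now gives $\rho_n^{\mathrm{VC}}(K,l_q^m)\geqslant r^{1/q}\geqslant\frac{2\gamma-1}6(m-n)^{1/q}$. The upper bound is the case $p=\infty$ of Theorem 1, because $K\subset B_\infty^m$. $\square$

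To compare with Theorem 2 of [5], recall that it takes $\frac12<\gamma<1$ and $\eta>0$ with $a=2(1-\gamma)(1+\eta)<1$, and assumes

$$m\geqslant\Bigl\lceil\frac{4\log_2(8e)}{\eta(1-\gamma)}\Bigr\rceil n .$$

As $\eta(1-\gamma)<\frac12$, this forces $m>8n\log_2(8e)>30n$. The lower constant there is

$$\frac{1-\sqrt a}{8}\leqslant\frac{1-a}{8}\leqslant\frac{2\gamma-1}{8}.$$

That theorem therefore follows from ours.

### 4.3. Proof of Corollary 1

The pseudo-dimension is at least the VC-dimension, so $\rho_n^P\geqslant\rho_n^{\mathrm{VC}}$ and the lower bounds carry over.

For the upper bounds it suffices to show that $VC(\Sigma_n+z)\leqslant n$ for every $z\in\mathbb R^m$. Let $|I|=n+1$. Each $y\in\Sigma_n$ vanishes at some index of $I$, and at that index $\mathrm{sgn}(y+z)$ agrees with $\mathrm{sgn}(z)$. Hence $\Sigma_n+z$ misses the pattern $-\mathrm{sgn}(z)$ on $I$. $\square$

### 4.4. Proof of Corollary 2

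Fix $0<\alpha<\frac12$. The function $g(t)=t^\alpha(1+1/t)$ has $g(1)=2$ and $g'(1)=2\alpha-1<0$. We may therefore choose $t>1$ with $g(t)<2$, and then $u>1$ with $(1+1/u)g(t)<2$.

In the proof of Lemma 2 take $K=E^m$ and $r=\alpha m$. Applying Lemma 1 to $S$ with parameter $u$ and to $D$ with parameter $t$ gives

$$|S|\,|D|\leqslant\bigl(u^{n/m}(1+1/u)\,g(t)\bigr)^m .$$

So (2) holds once $m/n$ exceeds a bound depending only on $\alpha$. The rest of that proof, combined with (3) for $k=m$, yields $\rho_n^{\mathrm{VC}}(B_p^m,l_q^m)\geqslant\alpha^{1/q}m^{1/q-1/p}$. Letting $\alpha\to\frac12$ proves the lower estimate.

For the upper estimate take $H=(0,\infty)^m\cup(-\infty,0)^m$. It has exactly two sign patterns, so $VC(H)=1\leqslant n$. Write $x\in B_p^m$ as the difference $x^+-x^-$ of its positive and negative parts. Both $x^+$ and $-x^-$ lie in the closure of $H$, and their supports are disjoint. Hence

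$$\inf_{y\in H}\|x-y\|_q\leqslant\min\{\|x^+\|_q,\|x^-\|_q\}\leqslant2^{-1/q}\|x\|_q\leqslant2^{-1/q}m^{1/q-1/p}.\qquad\square$$
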